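# Hölder metric regularity without tilt-stability for polynomials on Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex function, Hölder metric regularity of the subdifferential at a minimizer is equivalent to Hölder tilt-stability. We study how far smoothness can replace convexity in this equivalence. On every infinite-dimensional Hilbert space, and on $L^s[0,1]$ for $1<s<\infty$, we construct a nonnegative polynomial of degree four whose derivative is $\frac13$-order metrically regular at every point. Its minimizers are weak sharp of order four, yet no nonzero linear perturbation of it has a local minimizer. Both the order $\frac13$ and the degree are optimal. In any Banach space, $p$-order metric regularity of $f'$ at a local minimizer implies tilt-stability if $f$ is $C^4$ and $p>\frac13$, or if $f$ is a polynomial of degree at most three. On $\ell_s$ with $2k-1<s<2k$, the critical order for $C^\infty$ functions is exactly $1/(2k+1)$.

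*MSC:* 49J52; 49K40; 90C31; 46G25

*Keywords:* Hölder metric regularity; Hölder weak sharp minimizer; tilt-stability; polynomials on Banach spaces

## 1. Introduction

Consider a proper lower semicontinuous function $f$ on a real Banach space $X$, with Clarke–Rockafellar subdifferential $\partial f$. For $u\in X^*$, put $f_u:=f-u$, and let $S(f_u,\bar x,r)$ be the set of minimizers of $f_u$ over the closed ball $B_X[\bar x,r]$. Following Zheng and Ng [13], $\bar x$ is a *stable $q$-order weak sharp minimizer* of $f$ if there are $r,\delta,\kappa>0$ such that $\bar x\in S(f,\bar x,r)$ and

$$\kappa\, d(x,S(f_u,\bar x,r))^q\le f_u(x)-\inf_{B_X[\bar x,r]}f_u\qquad\forall x\in B_X(\bar x,r),\ \forall u\in B_{X^*}(0,\delta).\tag{1.1}$$

Given a local minimizer $\bar x$ and $p\in(0,1]$, consider the following properties (see Section 2 for the regularity notions):

- **(S)** $\bar x$ is a stable $\frac{1+p}{p}$-order weak sharp minimizer of $f$.
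- **(R)** $\partial f$ is $p$-order metrically regular at $\bar x$ for $0$.
- **(SR)** $\partial f$ is $p$-order strongly metrically regular at $\bar x$ for $0$.

Building on [12], Zheng and Ng proved in [13, Theorem 4.3] that (S) is equivalent to $p$-order tilt-stability. This means that the minimizer of $f_u$ near $\bar x$ is unique and $p$-Hölder continuous in $u$. They also proved that (SR) implies (S), and that all three properties coincide when $f$ is convex.

To show that (R) does not imply (S) in general, they used a sawtooth function on $\mathbb R$. That example works because the Clarke subdifferential is a whole interval at every kink. It leaves open whether smoothness can take over the role of convexity.

For $p=1$ there is evidence that it can. If $f$ is $C^2$, then (R) makes the symmetric operator $f''(\bar x)$ surjective, hence invertible. Drusvyatskiy, Mordukhovich and Nghia [5, Conjecture 4.7] conjectured that (R) implies (SR) when $p=1$ and $f$ is prox-regular and subdifferentially continuous, with $\partial f$ the limiting subdifferential. Ouyang and Milzarek [10] recently confirmed this in a definable setting. There is also evidence for arbitrary orders: an open polynomial map $\mathbb R^n\to\mathbb R^n$ has finite fibers, by a theorem of Gamboa and Ronga [6].

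We show that in infinite dimensions the answer depends on the order and on the space.

**Definition 1.1.** A number $p\in(0,1]$ is an *unstable order* of $X$ if some $C^\infty$ function on an open subset of $X$ has a local minimizer at which (R) holds and (S) fails. The set of unstable orders is denoted by $\mathcal U(X)$.

We prove that $\mathcal U(X)\subset(0,\frac13]$ for every Banach space $X$, and that

$$\mathcal U(X)=\begin{cases}(0,\frac13] & \text{if $X$ is an infinite-dimensional Hilbert space or } L^s[0,1],\ 1<s<\infty,\\[2pt] (0,\frac1{2k+1}] & \text{if } X=\ell_s,\ 2k-1<s<2k,\ k\in\mathbb N.\end{cases}$$

In each case a single polynomial realizes all the unstable orders. Its stationary points persist under small tilts at a Hölder rate, while every nonzero tilt destroys all of its local minimizers.

One ingredient of the construction is known. Placing a dense family of target vectors on separate coordinates is the device behind the smooth and polynomial surjections of Bates [1] and Hájek [8]; see [2] for the related theory of nonlinear quotient maps. The additional difficulty here is that the map must be the derivative of a nonnegative function. On a Hilbert space, it is nonnegativity that leads to the order $\frac13$.

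Section 2 collects definitions and three lemmas. The polynomials are constructed in Section 3. Section 4 proves the matching upper bounds on $p$ and ends with an example whose minimizer is unique.

## 2. Preliminaries

Open and closed balls are written $B_X(x,r)$ and $B_X[x,r]$. Derivatives are Fréchet derivatives, and all polynomials and multilinear forms are continuous. For a symmetric form $T$, the notation $T(x^i,y^j)$ means that $x$ is repeated $i$ times and $y$ is repeated $j$ times. If $f$ is $C^1$, then $\partial f=\{f'\}$.

A continuous map $F:X\to Z$ between Banach spaces is *$p$-order metrically regular* at $\bar x$ for $F(\bar x)$ if there is $\tau>0$ such that

$$d(x,F^{-1}(y))\le\tau\|y-F(x)\|^p\tag{2.1}$$

for all $(x,y)$ near $(\bar x,F(\bar x))$. The regularity is *strong* if, in addition, $F^{-1}(y)$ has exactly one point in a fixed neighborhood of $\bar x$ for all $y$ near $F(\bar x)$. Regularity of order $p$ implies regularity of every smaller order.

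We record two consequences of the definitions. First, if $f$ is $C^1$ and (R) holds, then, after enlarging $\tau$,

$$\text{every small } u\in X^* \text{ equals } f'(\bar x+h) \text{ for some } h \text{ with } \|h\|\le\tau\|u\|^p.\tag{2.2}$$

Second, suppose that (1.1) holds for some $q$. At $x=\bar x$ its right side is at most $r\|u\|$. Hence $S(f_u,\bar x,r)$ meets the open ball $B_X(\bar x,r)$ when $u$ is small, and so

$$f_u \text{ has a local minimizer for every small } u.\tag{2.3}$$

The first lemma is the standard Lyusternik–Graves iteration in Hölder form (cf. [4]).

**Lemma 2.1.** *Let $F:X\to Z$ be continuous, $p,C>0$, $\theta\in(0,1)$ and $R,\eta\in(0,\infty]$. Suppose that, whenever $\|x\|<R$ and $0<\|u\|<\eta$, there is $z\in X$ with*

$$\|z-x\|\le C\|u\|^p,\qquad \|F(z)-F(x)-u\|\le\theta\|u\|.$$

*Then (2.1) holds with $\tau=C/(1-\theta^p)$ near $(\bar x,F(\bar x))$ for every $\bar x\in B_X(0,R)$. If $R=\eta=\infty$, it holds for all $x$ and $y$.*

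**Proof.** Put $x_0=x$ and $u_i=y-F(x_i)$. Obtain $x_{i+1}$ by applying the hypothesis to $(x_i,u_i)$, stopping if $u_i=0$. Then $\|u_i\|\le\theta^i\|u_0\|$ and $\sum_i\|x_{i+1}-x_i\|\le\tau\|u_0\|^p$. If $(x,y)$ is close to $(\bar x,F(\bar x))$, these bounds keep all the pairs $(x_i,u_i)$ admissible. The limit of $(x_i)$ belongs to $F^{-1}(y)$. □

The next lemma is in the spirit of Glaeser's inequality for nonnegative functions [7].

**Lemma 2.2.** *Let $f$ be $C^4$ on $B_X(0,\delta)$, with $f\ge f(0)=0$ and $\|f^{(4)}\|\le E$ there. Let $f_2$ and $f_3$ be its Taylor terms of degrees two and three at $0$. Then $f_2\ge0$ and, for $\|x\|<\delta/3$,*

$$|f_3(x)|\le\tfrac13f_2(x)+3E\|x\|^4,\tag{2.4}$$

$$f_2(x)\le\langle f'(x),x\rangle+10E\|x\|^4,\tag{2.5}$$

$$f(x)\le\tfrac43\langle f'(x),x\rangle+18E\|x\|^4.\tag{2.6}$$

**Proof.** Minimality gives $f'(0)=0$ and $f_2\ge0$. By Taylor's formula,

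$$|f(x)-f_2(x)-f_3(x)|\le E\|x\|^4,\qquad \|f'(x)-f_2'(x)-f_3'(x)\|\le E\|x\|^3.\tag{2.7}$$

From $f(\pm3x)\ge0$ we get $27|f_3(x)|\le9f_2(x)+81E\|x\|^4$, which is (2.4). Combining (2.4) with $\langle f'(x),x\rangle\ge2f_2(x)+3f_3(x)-E\|x\|^4$ gives (2.5). Finally, $f(x)\le\frac43f_2(x)+4E\|x\|^4$, and (2.6) follows. □

We also need the following classical result of Pełczyński [11] (see also [3]).

**Lemma 2.3.** *Let $1<s<\infty$ and $1\le d<s$. If $Q$ is a real $d$-homogeneous polynomial on $\ell_s$, then $Q(w_i)\to0$ for every weakly null sequence $(w_i)$.*

By polarization, the norm of a symmetric $d$-linear form on $\ell_s$, $d<s$, restricted to the vectors supported in $(m,\infty)$, therefore tends to $0$ as $m\to\infty$.

## 3. Hölder metric regularity and unstable Hölder weak sharp minimizers

Let $a\ge2$ be an even integer. We say that $X$ has *property $(H_a)$* if there are an infinite set $\Gamma$ and a biorthogonal system $(b_j,\xi_j)_{j\in\Gamma}$ in $X\times X^*$ such that:

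- $X^*$ has a dense subset of cardinality at most $|\Gamma|$;
- $b:=\sup_j\|b_j\|<\infty$, and every sequence of distinct vectors $b_j$ is weakly null;
- $\sum_j|\xi_j(x)|^a\le\|x\|^a$ for all $x\in X$.

In particular, $\|\xi_j\|\le1$ and $\|b_j\|\ge1$.

An orthonormal basis shows that every infinite-dimensional Hilbert space has $(H_2)$. The unit vectors show that $\ell_s$ has $(H_a)$ for $1<s\le a$. For $1<s<\infty$, the space $L^s[0,1]$ has $(H_2)$: use suitable multiples of the Rademacher functions and Khintchine's inequality.

**Theorem 3.1.** *Let $X$ have property $(H_a)$. Then there is a polynomial $f\ge0$ on $X$, of degree at most $2a$ and with $0\in S:=f^{-1}(0)$, for which the following statements hold.*

(i) *$S$ has no isolated points, and $(2b)^{-2a}d(x,S)^{2a}\le f(x)$ for all $x\in X$.*

(ii) *$f'$ is $\frac1{a+1}$-order metrically regular at $\bar x$ for $f'(\bar x)$, for every $\bar x\in X$.*

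(iii) *If $u\in X^*\setminus\{0\}$, then $f_u$ has no local minimizer.*

*Consequently, at every point of $S$ and for every $p\le\frac1{a+1}$, (R) holds while (S) and (SR) fail.*

**Proof.** Put $m=a/2$. Split $\Gamma$ into two sets $\Gamma_1,\Gamma_2$, each of cardinality $|\Gamma|$. Let $Y=\ell_2(\Gamma_1)$, with unit vectors $e_j$. Choose families

$$(v_j,c_j)\in B_{X^*}[0,1]\times[-1,1]\quad(j\in\Gamma_1),\qquad w_k\in B_Y[0,1]\quad(k\in\Gamma_2),$$

each of which lists every member of a dense subset infinitely often. Thus every point of either parameter set is a norm limit of the corresponding family along a sequence of distinct indices. Define $\varphi_j(x):=\langle v_j,x\rangle+c_j$ and

$$G(x):=\sum_{j\in\Gamma_1}\xi_j(x)^m\varphi_j(x)\,e_j+\sum_{k\in\Gamma_2}\xi_k(x)^a\,w_k,\qquad f(x):=\|G(x)\|^2.\tag{3.1}$$

By Hölder's inequality and $(H_a)$, the multilinear maps associated with these sums are bounded. Hence $G:X\to Y$ is a polynomial of degree at most $a$, with $G(0)=0$.

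*Step 1: moving a coordinate in $\Gamma_2$.* Fix $x\in X$, $t>0$ and $w\in B_Y[0,1]$. Take distinct $k_\nu\in\Gamma_2$ with $w_{k_\nu}\to w$. We claim that

$$G(x+tb_{k_\nu})\to G(x)+t^aw.\tag{3.2}$$

The first sum in (3.1) changes by a vector whose squared norm is

$$t^2\sum_{j\in\Gamma_1}\xi_j(x)^a\langle v_j,b_{k_\nu}\rangle^2.\tag{3.3}$$

This tends to $0$ by dominated convergence, because $(b_{k_\nu})$ is weakly null. The second sum changes by $\big((\xi_{k_\nu}(x)+t)^a-\xi_{k_\nu}(x)^a\big)w_{k_\nu}$, which tends to $t^aw$. This proves (3.2).

*Step 2: proof of (i) and (iii).* Given $y\in Y\setminus\{0\}$, apply (3.2) with $w=y/\|y\|$ and $t=\|y\|^{1/a}$. This verifies the hypothesis of Lemma 2.1 for $G$, with $p=1/a$, $C=b$, $\theta=2^{-a}$ and $R=\eta=\infty$. Therefore

$$d(x,S)\le2b\|G(x)\|^{1/a}\qquad\forall x\in X,$$

which is the inequality in (i).

If $x\in S$, then (3.2) with $w=0$ gives $d(x+tb_{k_\nu},S)\to0$. Since $t\le\|tb_{k_\nu}\|\le bt$ and $t>0$ is arbitrary, $x$ is not isolated in $S$.

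Now let $x$ be a local minimizer of $f_u$, and suppose that $G(x)\ne0$. Apply (3.2) with $w=-G(x)/\|G(x)\|$ and $0<t^a<\|G(x)\|$. Since $\langle u,b_{k_\nu}\rangle\to0$, we have

$$f_u(x+tb_{k_\nu})\to(\|G(x)\|-t^a)^2-\langle u,x\rangle<f_u(x).$$

For small $t$ this contradicts local minimality. Hence $G(x)=0$, and $u=f'(x)=2G'(x)^*G(x)=0$. This proves (iii).

*Step 3: moving a coordinate in $\Gamma_1$.* Fix $x\in X$, $t>0$ and $(v,c)\in B_{X^*}[0,1]\times[-1,1]$. Take distinct $j_\nu\in\Gamma_1$ with $(v_{j_\nu},c_{j_\nu})\to(v,c)$, and put

$$z_\nu:=x+tb_{j_\nu},\qquad\lambda:=\langle v,x\rangle+c.$$

We claim that

$$f'(z_\nu)=f'(x)+2t^a\lambda\,v+a\,t^{a-1}\lambda^2\,\xi_{j_\nu}+o(1),\tag{3.4}$$

where $o(1)$ denotes a term that tends to $0$ in norm.

We have $\xi_{j_\nu}(x)\to0$ and $\xi_{j_\nu}(z_\nu)\to t$. Also $\varphi_{j_\nu}(z_\nu)\to\lambda$, because $v_{j_\nu}\to v$ in norm and $(b_{j_\nu})$ is weakly null. The terms with $j\ne j_\nu$ in the first sum of (3.1) are estimated as in (3.3), and the second sum does not change. Thus

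$$G(z_\nu)=G(x)+t^m\lambda\,e_{j_\nu}+o(1).\tag{3.5}$$

Differentiating the $i$-th coordinate of $G$ gives

$$G'(z)^*e_i=m\,\xi_i(z)^{m-1}\varphi_i(z)\,\xi_i+\xi_i(z)^mv_i+\psi_i(z),$$

where

$$\psi_i(z):=a\sum_{k\in\Gamma_2}\xi_k(z)^{a-1}\langle w_k,e_i\rangle\,\xi_k.$$

Note that $\psi_i(z_\nu)=\psi_i(x)$. It follows that $G'(z_\nu)^*e_i\to G'(x)^*e_i$ for each fixed $i$. The operators $G'(z_\nu)$ are uniformly bounded, so

$$G'(z_\nu)^*G(x)\to G'(x)^*G(x).\tag{3.6}$$

By Hölder's inequality and dominated convergence,

$$\|\psi_{j_\nu}(x)\|\le a\Big(\sum_{k\in\Gamma_2}|\xi_k(x)|^a\,|\langle w_k,e_{j_\nu}\rangle|^{\frac a{a-1}}\Big)^{\frac{a-1}a}\to0.$$

Consequently

$$G'(z_\nu)^*e_{j_\nu}=m\,t^{m-1}\lambda\,\xi_{j_\nu}+t^mv+o(1).\tag{3.7}$$

Substituting (3.5)–(3.7) into $f'(z_\nu)=2G'(z_\nu)^*G(z_\nu)$ proves (3.4).

*Step 4: proof of (ii).* Fix $R>0$, and put $\mu=1/(R+1)$ and $\eta=2\mu^2/a$. Let $\|x\|<R$ and $0<\|u\|<\eta$. Choose

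$$t=\Big(\frac{\|u\|}{\eta}\Big)^{\frac1{a+1}},\qquad v=\frac{\mu u}{\|u\|},\qquad\lambda=\frac{\mu t}{a},\qquad c=\lambda-\langle v,x\rangle.$$

Then $t<1$, $\|v\|\le1$ and $|c|\le\mu(1+R)=1$. Moreover,

$$2t^a\lambda v=u,\qquad a\,t^{a-1}\lambda^2=\tfrac12\|u\|.\tag{3.8}$$

By (3.4), for large $\nu$,

$$\|f'(z_\nu)-f'(x)-u\|\le\tfrac23\|u\|,\qquad\|z_\nu-x\|\le b\,(\|u\|/\eta)^{\frac1{a+1}}.$$

Since $R$ is arbitrary, Lemma 2.1 gives (ii).

Finally, (ii) implies (R) for $p\le\frac1{a+1}$. Property (S) fails by (iii) and (2.3). Property (SR) fails because $S\subset(f')^{-1}(0)$ has no isolated points. □

**Remark.** No polynomial on $\mathbb R^n$ with a minimizer can satisfy both (ii) and (iii). Indeed, (ii) makes $f'$ open, so its fibers are finite by [6]. Every local minimizer is then strict, and by compactness small tilts have local minimizers nearby.

## 4. Upper bounds for the order of metric regularity

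The following result shows that, for $a=2$, neither the order of regularity nor the degree in Theorem 3.1 can be improved.

**Theorem 4.1.** *Let $X$ be a Banach space, let $f$ be $C^4$ near a local minimizer $\bar x$, and let (R) hold for some $p\in(0,1]$. Suppose that $p>\frac13$, or that $f$ is a polynomial of degree at most three. Then*

$$\inf_{\|e\|=1}f''(\bar x)(e,e)>0.\tag{4.1}$$

*Consequently $X$ is isomorphic to a Hilbert space, $\bar x$ is tilt-stable of order one, and (S) and (SR) hold.*

**Proof.** Assume that $\bar x=0$ and $f(0)=0$. We use the notation of Lemma 2.2, with $E=0$ if $f$ is a polynomial of degree at most three. Write $f_2(x)=H(x,x)$ and $f_3(x)=T(x,x,x)$ with symmetric $H$ and $T$.

Suppose that (4.1) fails. Fix a small $\rho>0$ and put $r=\tau\rho^p$. For a unit vector $e$, choose $v\in X^*$ with $\|v\|=\langle v,e\rangle=1$. By (2.2) there is $h$ with $f'(h)=\rho v$ and $\|h\|\le r$. By (2.5),

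$$f_2(h)\le\rho r+10Er^4.\tag{4.2}$$

Apply (2.4) to the three terms on the right of the identity

$$6r\,T(h,h,e)=f_3(h+re)-f_3(h-re)-2f_3(re).$$

This gives

$$6r\,|T(h,h,e)|\le\tfrac13\big(2f_2(h)+4r^2f_2(e)\big)+102Er^4.$$

In view of (4.2),

$$3|T(h,h,e)|\le\tfrac13\rho+\tfrac23rf_2(e)+55Er^3.$$

By (2.7) and the Cauchy–Schwarz inequality for $H$,

$$\rho=\langle f'(h),e\rangle\le2\sqrt{f_2(h)f_2(e)}+3|T(h,h,e)|+Er^3.$$

Keep $\rho$ fixed and choose unit vectors $e$ with $f_2(e)\to0$. Since $f_2(h)$ stays bounded, we obtain

$$\rho\le84Er^3=84E\tau^3\rho^{3p}.$$

For small $\rho$ this is impossible if $p>\frac13$ or $E=0$. Hence (4.1) holds.

Thus $\sqrt{f_2}$ is an equivalent Hilbert norm, and $f''(0):X\to X^*$ is an isomorphism. By the inverse function theorem, $f'$ has a Lipschitz local inverse $u\mapsto x_u$, which gives (SR). Since $f$ is strongly convex near $0$, we have $f_u(x)-f_u(x_u)\ge\kappa\|x-x_u\|^2$ on a fixed small ball for all small $u$. This gives tilt-stability of order one and, as $\frac{1+p}p\ge2$, property (S). □

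We next show that the order $\frac1{a+1}$ is optimal for every even $a\ge4$ as well. The first step is to find directions in $\ell_s$ along which certain mixed derivatives are uniformly small. Averages of unit vectors are a classical tool for polynomials on $\ell_s$ (cf. [3,9]). We need an estimate that is uniform in a second argument.

**Lemma 4.1.** *Let $s>2$ be a noninteger and let $n=\lceil s\rceil$. Let $\mathcal T$ be a finite family of symmetric multilinear forms on $\ell_s$, and let $\varepsilon>0$ and $m_0\in\mathbb N$. Then there is a unit vector $y$, finitely supported in $(m_0,\infty)$, such that*

$$|T(k^j,y^{d-j})|\le\varepsilon$$

*whenever $T\in\mathcal T$ is $d$-linear, $0\le j\le\min\{d,n\}-1$ and $\|k\|\le1$.*

**Proof.** Let $N,L\in\mathbb N$ and $\theta>0$, to be fixed at the end. By Lemma 2.3, choose successively $m_0<m_1<\dots<m_{N(L+1)}$ so that, for each $l\ge1$,

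$$|T(z_1,\dots,z_{d-e},z_1',\dots,z_e')|\le\theta\tag{4.3}$$

under the following conditions: $T\in\mathcal T$ is $d$-linear; $1\le e\le\min\{d,n-1\}$; all arguments have norm at most one; the $z_i$ are supported in $[1,m_{l-1}]$; and the $z_i'$ are supported in $(m_l,\infty)$. This is possible because $e<s$ and the $z_i$ range over a finite-dimensional space.

Put $J_l=(m_{l-1},m_l]$. For $1\le g\le N$, let $y_g$ be $N^{-1/s}$ times the unit vector with index $m_{g(L+1)}$. Set $y=y_1+\dots+y_N$, so that $\|y\|=1$.

Let $\|k\|\le1$. The $L$ sets

$$\bigcup_{g=1}^NJ_{(g-1)(L+1)+i},\qquad 1\le i\le L,$$

are disjoint. Hence the restriction of $k$ to one of them has norm at most $L^{-1/s}$. Delete that restriction. This changes $T(k^j,y^{d-j})$ by at most $d\|T\|L^{-1/s}$.

The $N$ deleted intervals split the remaining vector into consecutive pieces $k_0,k_1,\dots,k_N$. Put $K_g=k_0+\dots+k_g$ and $Y_g=y_1+\dots+y_g$, with $Y_0=0$. The vectors $K_{g-1},Y_{g-1}$ are supported before the $g$-th deleted interval, and $k_g,y_g$ after it. Since $d-j\ge1$,

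$$T(K_N^j,y^{d-j})=\sum_{g=1}^N\Big(T(K_g^j,Y_g^{d-j})-T(K_{g-1}^j,Y_{g-1}^{d-j})\Big).$$

Each difference expands into at most $2^d$ terms of the form

$$T\big(K_{g-1}^{j-\alpha},Y_{g-1}^{d-j-\beta},k_g^\alpha,y_g^\beta\big),\qquad\alpha+\beta\ge1.$$

If $\alpha+\beta\le n-1$, such a term has absolute value at most $\theta$ by (4.3). If $\alpha+\beta\ge n$, then $\beta\ge1$ because $\alpha\le j\le n-1$. In that case its absolute value is at most

$$\|T\|N^{-1/s}\mu_g^{n-1},\qquad\text{where }\mu_g:=\max\{\|k_g\|,N^{-1/s}\}\le1.$$

Since $\sum_g\mu_g^s\le2$ and $n-1<s$, Hölder's inequality gives $\sum_g\mu_g^{n-1}\le2N^{1-(n-1)/s}$. Altogether,

$$|T(k^j,y^{d-j})|\le d\|T\|L^{-1/s}+2^d\big(N\theta+2\|T\|N^{1-n/s}\big).$$

As $n>s$, it suffices to take $N$ and $L$ large and then $\theta$ small. □

**Theorem 4.2.** *Let $s>2$ be a noninteger, and let $f$ be $C^\infty$ near a local minimizer $\bar x\in\ell_s$. If (R) holds, then*

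$$p\le\frac1{\lceil s\rceil+1}.$$

**Proof.** Assume that $\bar x=0$ and $f(0)=0$. Put $n=\lceil s\rceil\ge3$, and suppose that $p>1/(n+1)$. Let

$$P(z)=\sum_{d=2}^{4n}T_d(z^d)$$

be the Taylor polynomial of $f$ of order $4n$, with symmetric $T_d$. Let $P_0$ consist of its terms of degree at most $n+1$. Since $f\ge0$ near $0$ and $\deg P\le4n$, there is $C_0$ such that

$$P(z)\ge-C_0\|z\|^{4n+1}\qquad\forall z\in\ell_s.\tag{4.4}$$

Apply Lemma 4.1 with $\varepsilon=1/i$ and $m_0=i$ to the forms $T_n$, $T_{n+1}$ and $T_{n+1}(e_l,\cdot)$, $l\le i$, where $(e_l)$ is the unit vector basis. This gives a weakly null sequence of unit vectors $y_i$. By density of the finitely supported vectors, for each fixed $x\in\ell_s$ and $0\le j\le n-1$,

$$\sup_{\|k\|\le1}\Big(|T_n(k^j,y_i^{n-j})|+|T_{n+1}(k^j,y_i^{n+1-j})|+|T_{n+1}(x,k^j,y_i^{n-j})|\Big)\to0.\tag{4.5}$$

Let $v_i$ be the norming functional of $y_i$. It has the same support as $y_i$, so $(v_i)$ is also weakly null.

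Fix a small $\rho>0$ and put $r=\tau\rho^p$. By (2.2), choose $h_i$ with

$$f'(h_i)=\rho v_i,\qquad\|h_i\|\le r.\tag{4.6}$$

Passing to a subsequence, assume that $h_i$ converges weakly to some $x$, and put $k_i=h_i-x$. Then $\|x\|\le r$, $\|k_i\|\le2r$, and $(k_i)$ is weakly null. In what follows, $\operatorname{Lim}$ is the limit along a fixed free ultrafilter on $\mathbb N$. All constants are independent of $\rho$.

*Step 1: a translation operator.* Let $\mathcal P$ be the space of real polynomials on $\ell_s$ of degree at most $4n$, normed by the supremum over the unit ball. For a weakly null sequence $w=(w_i)$ with $\|w_i\|\le t\le1$, define

$$\Delta_wQ(z):=\operatorname{Lim}_iQ(z+w_i)-Q(z)\qquad(Q\in\mathcal P).$$

Expand $Q(z+w_i)$ about $z$. By Lemma 2.3, the terms of degrees $1,\dots,n-1$ in $w_i$ tend to zero. Taking limits of the remaining multilinear coefficients shows that $\Delta_w$ maps $\mathcal P$ linearly into itself, with

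$$\|\Delta_w\|\le Ct^n.\tag{4.7}$$

Apply this with $w_i=k_i$ and $Q(z)=\langle P'(z),x\rangle$, whose norm is $O(r)$. Since $\langle f'(h_i),x\rangle=\rho\langle v_i,x\rangle\to0$, we obtain $\langle f'(x),x\rangle=O(r^{n+1})$. As $n\ge3$, inequality (2.6) gives $f(x)=O(r^4)$. Hence

$$P(x)=O(r^4).\tag{4.8}$$

*Step 2: repeating a displacement.* Fix $(\alpha,\beta)\in\mathbb R^2$ and put

$$w_i=\alpha k_i+\beta ry_i,\qquad K=2|\alpha|+|\beta|.$$

Thus $\|w_i\|\le Kr$, and $Kr\le1$ for small $\rho$. In this step the constants may depend on $(\alpha,\beta)$. We claim that

$$\Delta_wP(x)\ge-Cr^{n+2}.\tag{4.9}$$

Since $(w_i)$ is weakly null in $\ell_s$, we have $\limsup_i\|z+w_i\|^s\le\|z\|^s+(Kr)^s$ for every $z$. Starting from (4.4), induction on $M$ gives

$$(I+\Delta_w)^MP(z)\ge-C_0\big(\|z\|^s+M(Kr)^s\big)^{(4n+1)/s}\qquad\forall z\in\ell_s.$$

Take $M=\lceil r^{2-n}\rceil$ and $z=x$. Since $2-n+s>1$, we have $\|x\|^s+M(Kr)^s=O(r)$. Since also $(4n+1)/s>4$, it follows that

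$$(I+\Delta_w)^MP(x)\ge-Cr^4.$$

On the other hand, $M\|\Delta_w\|=O(r^2)$ by (4.7). The binomial formula therefore gives

$$(I+\Delta_w)^MP(x)=P(x)+M\Delta_wP(x)+O(r^4).$$

Using (4.8) and $M\ge r^{2-n}$, we obtain (4.9).

*Step 3: reduction to two variables.* Define

$$\Psi(\alpha,\beta):=\operatorname{Lim}_iP_0(x+\alpha k_i+\beta ry_i)-P_0(x).$$

Since $P-P_0$ contains only terms of degree at least $n+2$, (4.9) implies that

$$\Psi(\alpha,\beta)\ge-C_{\alpha,\beta}\,r^{n+2}\quad\text{for all sufficiently small }\rho.\tag{4.10}$$

By Lemma 2.3,

$$\Psi(\alpha,\beta)=\operatorname{Lim}_i\big[T_n(w_i^n)+(n+1)T_{n+1}(x,w_i^n)+T_{n+1}(w_i^{n+1})\big].$$

Substitute $w_i=\alpha k_i+\beta ry_i$. By (4.5), every term containing $y_i$ and at most $n-1$ copies of $k_i$ disappears in the limit. Hence

$$\Psi(\alpha,\beta)=A_1\alpha^n+A_2\alpha^{n+1}+A_3\alpha^n\beta$$

for some real numbers $A_1,A_2,A_3$ depending on $\rho$.

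The function $\Psi$ is a limit of polynomials in $(\alpha,\beta)$ of bounded degree, so the partial derivatives converge too. Evaluate them at $(1,0)$, using (4.6) and $\|f'(h_i)-P_0'(h_i)\|=O(r^{n+1})$. This gives

$$A_3=\operatorname{Lim}_ir\langle P_0'(h_i),y_i\rangle=r\rho+O(r^{n+2}),\tag{4.11}$$

$$nA_1+(n+1)A_2=\operatorname{Lim}_i\langle P_0'(h_i),k_i\rangle=O(r\rho+r^{n+2}).\tag{4.12}$$

*Step 4: letting $\rho\to0$.* Because $p>1/(n+1)$, we have $r^{n+2}=o(r\rho)$. Put $\sigma=\max\{|A_1|,|A_2|,r\rho\}$. Along some sequence $\rho\to0$, the triple $(A_1,A_2,A_3)/\sigma$ converges to a limit $(a_1,a_2,a_3)$. By (4.10),

$$a_1\alpha^n+a_2\alpha^{n+1}+a_3\alpha^n\beta\ge0\qquad\forall(\alpha,\beta)\in\mathbb R^2.$$

This polynomial is affine in $\beta$, so $a_3=0$. By (4.11), $r\rho/\sigma\to0$. Consequently $\max\{|a_1|,|a_2|\}=1$, and (4.12) gives $na_1+(n+1)a_2=0$. Thus $a_1\neq0$, and the polynomial equals

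$$a_1\alpha^n\Big(1-\frac{n\alpha}{n+1}\Big).$$

It changes sign at $\alpha=(n+1)/n$, a contradiction. □

We can now collect the results on unstable orders.

**Theorem 4.3.** *The following statements hold.*

(i) *$\mathcal U(X)\subset(0,\frac13]$ for every Banach space $X$.*

(ii) *$\mathcal U(X)=(0,\frac13]$ if $X$ is an infinite-dimensional Hilbert space, or $L^s[0,1]$ with $1<s<\infty$, or $\ell_s$ with $1<s\le2$. One polynomial of degree four realizes all these orders, and no polynomial of smaller degree realizes any of them.*

(iii) *If $s>2$ is a noninteger, then*

$$\Big(0,\frac1{2\lceil s/2\rceil+1}\Big]\subset\mathcal U(\ell_s)\subset\Big(0,\frac1{\lceil s\rceil+1}\Big].$$

*In particular, $\mathcal U(\ell_s)=(0,\frac1{2k+1}]$ whenever $k\in\mathbb N$ and $2k-1<s<2k$.*

**Proof.** Statement (i) follows from Theorem 4.1. The spaces in (ii) have property $(H_2)$, so (ii) follows from Theorems 3.1 and 4.1. For (iii), apply Theorem 3.1 with $a=2\lceil s/2\rceil$, together with Theorem 4.2. The two endpoints agree when $\lceil s\rceil$ is even, and the case $k=1$ is contained in (ii). □

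**Remark.** We have not determined the largest unstable order of $\ell_s$ when $s>2$ is an integer or $\lceil s\rceil$ is odd. Nor do we know whether a $C^\infty$ function on a Hilbert space can satisfy (R) and violate (S) at a minimizer with $f(x)-f(\bar x)\ge\kappa\|x-\bar x\|^q$ locally.

The minimizers in Theorem 3.1 are not isolated. Our final example shows that uniqueness of the minimizer is not enough to make (R) imply (S).

**Example 4.1.** Let $X=\ell_2$ with its unit vector basis $(e_j)$. Take $a=2$, $\Gamma_1=\mathbb N$ and $\Gamma_2=\emptyset$ in (3.1), and define

$$g(x):=\sum_jx_j^2\varphi_j(x)^2+\frac1{160}\sum_jx_j^4.$$

This quartic polynomial is positive except at its unique global minimizer $0$.

Step 3 of the proof of Theorem 3.1 applies unchanged to the first sum. The second sum adds $\frac1{40}t^3e_{j_\nu}+o(1)$ to the change of the derivative in (3.4). Take $R=1$ in Step 4 of that proof, so that $\|u\|=t^3/4$. By (3.8),

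$$\limsup_\nu\|g'(z_\nu)-g'(x)-u\|\le\big(\tfrac12+\tfrac1{10}\big)\|u\|<\tfrac23\|u\|.$$

Lemma 2.1 shows that $g'$ is $\frac13$-order metrically regular at $0$ for $0$.

Now fix $\varepsilon\in(0,1)$ and $N\in\mathbb N$. Choose a set $J$ of $N$ indices with $\|v_j\|\le1/N$ and $|c_j|\le1/N$, and put $x=\varepsilon N^{-1/2}\sum_{j\in J}e_j$. Then

$$\|x\|=\varepsilon,\qquad g(x)\le\frac4{N^2}+\frac1N.$$

Letting $N\to\infty$ shows that (1.1) fails for every $q$, already at $u=0$.
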